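# FOLLOWING REAL-TIME PREDICTIONS WITHOUT REMEMBERING THEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an online MDP with real-time predictions, a new cost forecast arrives before each of the $L$ decisions of an episode. If every forecast is $\epsilon$-accurate, executing the first plan loses $O(\epsilon L)$ against the best route, whereas greedy replanning can lose $\Omega(\epsilon L^2)$. We ask whether avoiding the quadratic loss requires memory, and show that for deterministic transitions it does not. Our polynomial-time rule, Ranked Waypoint Replanning (RWR), sees only its state, the latest forecast and a random seed fixed in advance. With at most $n$ states per layer it loses $O(\epsilon L\log^4L\,\log(nL))$, which is optimal up to logarithmic factors. RWR also reads the forecast for layers already passed. When only the layers ahead are forecast, a second rule loses $O(\epsilon L^{7/4}\sqrt{\log(en)})$.

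## 1 INTRODUCTION

This paper concerns episodic MDPs with real-time improving predictions, as introduced by Anonymous (n.d.). A learner crosses $L$ layers, and at layer $l$ it receives a prediction of the costs with error at most $\epsilon^l\le\epsilon$. The DOOMD algorithm of that work and its greedy benchmark share a feature: each decision uses the newest prediction and ignores the earlier predictions of the episode.

Forgetting can be expensive. Take a driver between two parallel highways of equal travel time, with a small toll for changing over. If the navigation system favors each highway in turn, the driver may change over repeatedly. Every decision is reasonable given the forecast on the screen, but the tolls add up. Errors of size $\epsilon$ per link can justify a toll of order $\epsilon L$ at each junction, for a total of order $\epsilon L^2$.

The obvious remedy is to remember a plan and be reluctant to leave it. This gives up decoupling, since a state must then be told what earlier states believed. Is that necessary? Can states that hold different forecasts, and exchange no messages, still assemble a good route?

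**Contribution.** We show that they can, up to logarithmic factors. The table lists worst-case losses per episode against that episode's best route.

| Algorithm | Memory | Layers forecast | Loss |
|---|---|---|---|
| Best possible | unlimited | all | $\Theta(\epsilon L)$ |
| Any rule based on predicted optimal action values | none | all | $\Omega(\epsilon L^2)$ |
| RWR (Theorem 5.3) | none | all | $O(\epsilon L\log^4L\,\log(nL))$ |
| Checkpoint rule (Theorem 5.5) | none | those ahead | $O(\epsilon L^{7/4}\sqrt{\log(en)})$ |

The guarantee for RWR holds even if the forecaster knows the seed and watches the learner. Its main ingredient is a ranking procedure under which all accurate forecasts put the same small set of edges first. The method also handles relative errors. For errors of size $L^{-1/2}$ and polynomial width, it gives a cost ratio of $1+o(1)$ where greedy replanning can have ratio $e^{\Omega(\sqrt L)}$ (Theorem 5.4).

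**Organization.** Sections 2 and 3 give the background and the model. Section 4 constructs RWR, and Section 5 states the guarantees. Proofs are in the appendix.

**Notations.** An interval $I=[a,b]$ of layers has length $|I|=b-a$. We write $\mathrm{Geom}(p)$ for the distribution on $\{1,2,\dots\}$ with $\Pr(N>j)=(1-p)^j$.

## 2 RELATED WORKS

### 2.1 Predictions and replanning in MDPs

Optimistic online learning turns accurate predictions into small regret against a stationary policy (Rakhlin & Sridharan, 2013). Anonymous (n.d.) allow predictions to change within an episode and obtain a bound governed by $\sum_l(L-l)\epsilon^l$. We compare instead with the best route of each episode.

The usual analysis of replanning adds up the errors of the separate planning calls (Singh & Yee, 1994; Kearns et al., 2002). It is quadratic in the horizon, and it is still the conversion used in recent work (Lev-Yehudi & Indelman, 2026, Theorem A.1). Under relative distortions of the costs, greedy replanning can be exponentially bad (Kleinberg & Oren, 2014). We know of no earlier subquadratic guarantee for memoryless rules on general layered networks.

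### 2.2 Stable decisions from inconsistent data

Replicable algorithms use shared randomness to keep thresholds away from uncertain quantities (Impagliazzo et al., 2022). List replicable reinforcement learning confines its output to a few policies (Zhang et al., 2025). Closest in technique, Kumabe & Yoshida (2023) obtain Lipschitz continuous shortest paths by recursing on random pivots. These works compare complete outputs. Our learner takes each step from a different output, so the errors can compound.

We borrow the pivot recursion, together with the exponential perturbations of Miller et al. (2015). The ranking procedure is, to our knowledge, new. The idea that sunk costs can stand in for memory appears, in an economic model, in Baliga & Ely (2011).

## 3 MODEL

### 3.1 Online MDP

We use the deterministic model of Anonymous (n.d.). The layers are $\mathcal X^0=\{x^0\},\mathcal X^1,\dots,\mathcal X^L$, with $L\ge2$ and $|\mathcal X^l|\le n$. An action is an edge to the next layer, and every nonterminal state has one. The edge set is $\mathcal U$, and the cost in an episode is $c\in[0,1]^{\mathcal U}$. A *route* is a path from $x^0$ to $\mathcal X^L$.

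For a cost vector $M$, let $d_M(x,z)$ be the least cost of a path from $x$ to $z$, and let $V_M(x)$ be the least cost from $x$ to $\mathcal X^L$. For $x$ and $z$ joined by a path, define the advantage
$$A_M(x,z)=d_M(x,z)+V_M(z)-V_M(x)\ \ge 0 .$$
By telescoping, the *excess* of a route $P$ satisfies
$$c(P)-V_c(x^0)=\sum_{u\in P}A_c(u). \tag{1}$$
Dynamic regret is the sum of the expected excesses over episodes, so it suffices to study one episode.

### 3.2 Memoryless rules

At layer $l$ the learner receives a prediction $M^l$ whose entries lie in $[0,1]$ and are within $\epsilon^l$ of $c$. Here $\epsilon=\epsilon^0\ge\epsilon^1\ge\cdots$, and $\epsilon>0$ is known. We distinguish two kinds of prediction.

- A *forward* prediction covers the edges from layer $l$ onward, as in Anonymous (n.d.).
- A *full* prediction covers all of $\mathcal U$, as a traffic map does. A forward prediction displayed together with the realized costs of the passed layers is an example.

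Call $M\in[0,1]^{\mathcal U}$ *admissible* if $\|M-c\|_\infty\le\epsilon$. In that case $|A_M-A_c|\le2\epsilon L$.

A *memoryless rule* chooses its action from the current state $x^l$, the prediction $M^l$ and a seed. The seed is drawn before the episode, independently of $c$, and never changes. The rule is *value-based* if it uses $M^l$ only through the numbers $M^l(x^l,y)+V_{M^l}(y)$. Greedy and softmax replanning are value-based.

Executing an $M^0$-optimal route has excess at most $2\epsilon L$. By (1), greedy replanning has excess at most $2\sum_l(L-l)\epsilon^l$. The following lower bounds hold for both kinds of prediction.

**Proposition 3.1** *(a) Let $\epsilon\le1/2$. Every algorithm, with any amount of memory, has expected excess at least $\epsilon L$ on some instance with $n=2$, even if $\epsilon^1=0$.*

*(b) Let $1\le k\le L-2$ and $2(L-k-1)\epsilon^k\le1$. Every value-based rule has expected excess at least $k(L-k-1)\epsilon^k/2$ on some instance with $n=2$.*

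For $\epsilon\le1/L$, part (b) gives $\Omega(\epsilon L^2)$ even when the errors decrease linearly to zero during the episode.

## 4 ALGORITHM

### 4.1 An Illustrative Example

The two highways suggest three steps.

**Thinning the routes.** There are many places to change over, and each is harmless if it is the only one used. We single out one route by choosing its middle state with a randomly perturbed score, then its quarter points, and so on. Every state repeats this computation from $x^0$. This is where the passed layers are needed.

**Tolerating disagreement.** Different forecasts will sometimes select different waypoints. However, advantages are nonnegative. By (1), any route inside an edge set $H$ has excess at most $\sum_{u\in H}A_c(u)$. Switching among a few good routes is therefore safe.

**Preventing drift.** The learner must stay inside $H$ without knowing $H$. Scores alone do not ensure this, because each forecast can make a slightly worse option look best, and these slips accumulate across scales. We therefore replace scores by ranks at every level of the recursion. Consecutive ranks are separated by a gap that contains no prediction error, and the next level can place its cutoff in that gap.

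### 4.2 General Cases

Append a chain of zero-cost edges so that $L=2^K$ and $\mathcal X^L$ is a single state. This at most doubles $L$. Repeatedly halving $[0,L]$ gives the dyadic intervals, and those at depth $k$ have length $L/2^k$.

**Legs and splits.** A *leg* of a dyadic interval $I=[a,b]$ is a pair $(x,z)\in\mathcal X^a\times\mathcal X^b$ joined by a path. The legs of unit intervals are the edges. For $|I|\ge2$, a *split* of the leg $(x,z)$ is a triple $(x,y,z)$ with $y\in\mathcal X^{(a+b)/2}$ whose *halves* $(x,y)$ and $(y,z)$ are legs.

**Scores.** The seed gives each split an independent exponential variable $\xi(x,y,z)$ of mean one. Set
$$m=2K,\quad C=5(m+1),\quad \Theta=(m+1)C,\quad \sigma=\frac{K\Theta}{\ln2},\quad \kappa=\Theta+\sigma\ln(n^3L^2).$$
The *score* and *slack* of a split of $I$ are
$$f_M(x,y,z)=\frac{d_M(x,y)+d_M(y,z)}{\epsilon|I|}-\sigma\,\xi(x,y,z), \tag{2}$$
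$$\Delta_M(x,y,z)=f_M(x,y,z)-\min_{y'}f_M(x,y',z).$$
For admissible $M$ we have $|f_M-f_c|\le1$, and hence
$$|\Delta_M-\Delta_c|\le2. \tag{3}$$

**Algorithm 1** Ranked Waypoint Replanning, at state $x^l$ with prediction $M=M^l$

1. Set $I=[0,L]$ and give its only leg rank 1.
2. While $|I|>1$:
   - Give each split $(x,y,z)$ of $I$ the key $\max\{C\cdot\mathrm{rank}(x,z),\ \Delta_M(x,y,z)\}$.
   - Replace $I$ by its half that contains $[l,l+1]$.
   - Give each leg of $I$ the least key of a split of which it is a half, or $\infty$ if there is none.
   - Rank these legs $1,2,\dots$ by increasing key, breaking ties in a fixed order.
3. Among the edges $u$ leaving $x^l$ with $A_M(u)\le(2\kappa+2)\epsilon L$, take the one of smallest rank.

Step 3 is well defined because some edge has $A_M(u)=0$. Its restriction only serves to limit the damage from an unlucky seed. The ranking of an interval depends on $M$ and the seed, but not on $l$ or $x^l$. Min-plus products give all the required distances, so a decision takes $O(Ln^3)$ operations.

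## 5 REGRET ANALYSIS

### 5.1 Full predictions

**Candidates.** We mark certain legs and splits using the true cost. The leg of $[0,L]$ is a *candidate*. A split of a candidate leg of $I$ is a candidate if
$$\Delta_c(x,y,z)\le\Theta\qquad\text{and}\qquad d_c(x,y)+d_c(y,z)\le d_c(x,z)+\kappa\epsilon|I|. \tag{4}$$
The halves of a candidate split are candidate legs. Call the seed *regular* if every $\xi$ is at most $\ln(n^3L^2)$ and every interval has at most $m$ candidate splits.

The first proposition says that candidates are few and jointly cheap.

**Proposition 5.1** *For every $c$:*

*(a) The seed is regular with probability at least $1-2/L$.*

*(b) Every candidate edge $u$ has $A_c(u)\le2\kappa\epsilon L$.*

*(c) The sum $W$ of $A_c(u)$ over all candidate edges satisfies $E[W]\le2K\kappa\epsilon L$.*

**Agreement between states.** Two predictions may order the candidates differently. The next proposition, the core of the analysis, shows that they all agree on an initial segment of the order.

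**Proposition 5.2** *For a regular seed there is a set $H$ of candidate edges, depending only on $c$ and the seed, with two properties.*

*(a) For every admissible $M$ and every layer, the edges of $H$ are ranked ahead of all other edges.*

*(b) $H$ contains an edge leaving $x^0$, and an edge leaving every nonterminal state that it enters.*

**Algorithm performance.** Together these propositions confine the learner to a cheap subgraph, whatever predictions it is shown.

**Theorem 5.3** *For every $c$, the route $P$ taken by RWR satisfies*
$$E\Big[\sup_{M^0,\dots,M^{L-1}}\big(c(P)-V_c(x^0)\big)\Big]\le(2K\kappa+4\kappa+8)\,\epsilon L=O\big(\epsilon L\log^4L\,\log(nL)\big).$$
*The expectation is over the seed, and the supremum is over all admissible predictions.*

Over $T$ episodes the dynamic regret is thus $\tilde O(\epsilon LT)$. Independent copies of the instance in Proposition 3.1(a) force $\epsilon LT$ on every algorithm.

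**Relative errors.** The argument extends to errors proportional to the costs. Suppose that $L=2^K$, that there is one terminal state, that costs are positive, and that $e^{-\eta}c\le M^l\le e^{\eta}c$ for some $\eta>0$. Replace the fraction in (2) by $\eta^{-1}\ln\big(d_M(x,y)+d_M(y,z)\big)$, and drop the restriction in Step 3.

**Theorem 5.4** *Let $\delta>0$. With probability at least $1-2/L-\delta$, simultaneously for all such predictions,*
$$c(P)\le\Big(1+\frac{2(e^{K\kappa\eta}-1)}{\delta}\Big)V_c(x^0).$$

For comparison, the procrastination example of Kleinberg & Oren (2014, Section 3) can be laid out with two states per layer. It gives greedy replanning a cost ratio of $e^{\Omega(\eta L)}$.

### 5.2 Forward predictions

Without the passed layers, a state cannot repeat the computation from $x^0$. A single level of waypoints still improves on the quadratic loss.

**The checkpoint rule.** Let $r=\lfloor\sqrt L\rfloor$ and $\tau=\epsilon L\sqrt{8r/\ln(en)}$. The checkpoints are layer $L$ and the layers divisible by $r$. The seed gives each state $y$ an independent exponential variable $\xi_y$ of mean one. At $x^l$, the rule picks a target $y$ in the first checkpoint after $l$ that minimizes
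$$d_{M^l}(x^l,y)+V_{M^l}(y)-\tau\xi_y .$$
It then takes the first edge of an $M^l$-shortest path to $y$.

**Theorem 5.5** *For costs and forward predictions fixed independently of the seed, the checkpoint rule has expected excess $O\big(\epsilon L^{7/4}\sqrt{\log(en)}\big)$.*

## 6 CONCLUSION

The quadratic loss of replanning is not forced by lack of memory. With full predictions and a shared seed, states acting on inconsistent forecasts match the best worst-case guarantee of any algorithm, up to logarithmic factors.

The results assume deterministic transitions, and the constants are large, so the improvement is asymptotic. For forward predictions on networks of polynomial width, we have shown only that the optimal exponent of $L$ lies between $1$ and $7/4$. We also do not know whether the shared seed is necessary.

## REFERENCES

Anonymous. Learning with real-time improving predictions in online MDPs. Manuscript under review, n.d.

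S. Baliga and J. Ely. Mnemonomics: The sunk cost fallacy as a memory kludge. *American Economic Journal: Microeconomics*, 2011.

M. Elkin and O. Neiman. Efficient algorithms for constructing very sparse spanners and emulators. *SODA*, 2017. arXiv:1607.08337.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

J. Kleinberg and S. Oren. Time-inconsistent planning: A computational problem in behavioral economics. *EC*, 2014. arXiv:1405.1254.

S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. *FOCS*, 2023. arXiv:2211.04674.

I. Lev-Yehudi and V. Indelman. Graph sparse sampling: Breaking the curse of the horizon in continuous MDP planning. arXiv:2607.05359, 2026.

G. Miller, R. Peng, A. Vladu, and S. C. Xu. Improved parallel algorithms for spanners and hopsets. *SPAA*, 2015.

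A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

S. Singh and R. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 1994.

B. Zhang, M. Chen, A. Pavan, N. V. Vinodchandran, L. F. Yang, and R. Wang. List replicable reinforcement learning. arXiv:2512.00553, 2025.

## APPENDIX. PROOFS

We use one published result, stated here in rescaled form.

**Lemma A.1** (Miller et al., 2015; Elkin & Neiman, 2017, Lemma 1) *Let $b_1,\dots,b_q$ be real numbers, let $\xi_1,\dots,\xi_q$ be independent exponential variables of mean one, and let $s,\lambda>0$. Let $N$ count the indices $i$ for which $b_i-s\xi_i$ is within $\lambda$ of the minimum. Then $\Pr(N>j)\le(1-e^{-\lambda/s})^j$ for every integer $j\ge0$.*

### Proof for Proposition 3.1

Both instances are random. Averaging then gives a fixed instance for each algorithm.

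(a) Take two routes that share only $x^0$. Choose one uniformly and give its edges cost $0$. Give the edges of the other cost $2\epsilon$. Let $M^0\equiv\epsilon$, and let all later predictions be exact. The first action is wrong with probability $1/2$, and the excess is then $2\epsilon L$.

(b) Let $\delta=2(L-k-1)\epsilon^k$, and put two states in each of the layers $1,\dots,L$. The edges are as follows.

- Both edges from $x^0$ are free.
- For $1\le l\le k$, all four edges from $\mathcal X^l$ to $\mathcal X^{l+1}$ are present. An independent uniform perfect matching is free, and the other two edges cost $\delta$.
- From $\mathcal X^{k+1}$, two disjoint tails lead to the last layer, with cost $\epsilon^k$ per edge.

The excess of a route is $\delta$ times the number of nonmatching edges that it uses.

For $1\le l\le k$, draw $y_l\in\mathcal X^{l+1}$ independently and uniformly. Let $M^l$ equal $c$ except on the tails. The tail reached from $y_l$ along the matchings is predicted at $0$ per edge, and the other at $2\epsilon^k$ per edge. The error is $\epsilon^k\le\epsilon^l$. All other predictions are exact. Then $V_{M^l}(y_l)=0$, and the other state of $\mathcal X^{l+1}$ has value $\delta$.

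The action values at layer $0$ are constant, and those at layer $1\le l\le k$ depend only on $y_l$ and the $l$-th matching. Hence $x^l$ and the seed are jointly independent of this pair. With probability $1/2$, the free edge at $x^l$ avoids $y_l$, and both action values equal $\delta$. Conditionally on this event the matching is still uniform, so the rule pays $\delta$ with probability $1/2$. The expected excess is therefore at least $k\delta/4$. □

### Proof for Proposition 5.1

Let $p=e^{-\Theta/\sigma}=2^{-1/K}$. For a leg $(x,z)$ of an interval of length at least two, let $N(x,z)$ count its splits with $\Delta_c\le\Theta$. By Lemma A.1, $N(x,z)$ is stochastically dominated by $\mathrm{Geom}(p)$.

These counts are independent, because different legs use different seed variables. Whether a leg is a candidate depends only on seed variables at smaller depths.

(a) A sum of $\mathrm{Geom}(q)$ many independent $\mathrm{Geom}(p)$ variables, with the number of terms independent of the terms, is $\mathrm{Geom}(pq)$. Each half of an interval has at most as many candidate legs as the interval has candidate splits. By induction, the number of candidate splits of an interval at depth $k\le K-1$ is dominated by $\mathrm{Geom}(p^{k+1})$.

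Since $p^{k+1}\ge1/2$, this number exceeds $m$ with probability at most $2^{-m}=L^{-2}$. There are fewer than $L$ such intervals. There are also fewer than $n^3L$ seed variables, each exceeding $\ln(n^3L^2)$ with probability $1/(n^3L^2)$. A union bound proves (a).

(b) By (4), every candidate split of $I$ satisfies
$$A_c(x,y)+A_c(y,z)\le A_c(x,z)+\kappa\epsilon|I|. \tag{5}$$
Advantages are nonnegative, so each half has advantage at most $A_c(x,z)+\kappa\epsilon|I|$. The leg of $[0,L]$ has advantage zero. The lengths of the dyadic intervals containing a given edge sum to less than $2L$, which proves (b).

(c) For a leg of $I$, define
$$\phi(x,z)=A_c(x,z)+\kappa\epsilon|I|\log_2|I|\ \ge0 .$$
By (5), every candidate split satisfies
$$\phi(x,y)+\phi(y,z)\le\phi(x,z). \tag{6}$$
Let $\Phi_k$ be the sum of $\phi$ over all candidate legs at depth $k$. By (6) and nonnegativity,
$$\Phi_{k+1}\le\sum_{(x,z)\text{ candidate at depth }k}N(x,z)\,\phi(x,z).$$
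Conditioning on the seed variables at depths below $k$ gives $E[\Phi_{k+1}]\le E[\Phi_k]/p$. Since $\Phi_K=W$ and $\Phi_0=K\kappa\epsilon L$, we obtain $E[W]\le p^{-K}\Phi_0=2K\kappa\epsilon L$. □

### Proof for Proposition 5.2

Fix a regular seed. We first check that the first condition in (4) implies the second. Let $y^*$ be the middle state of a $c$-shortest path from $x$ to $z$. If $\Delta_c(x,y,z)\le\Theta$, then $f_c(x,y,z)\le f_c(x,y^*,z)+\Theta$. As $\xi(x,y^*,z)\ge0$,
$$\frac{d_c(x,y)+d_c(y,z)-d_c(x,z)}{\epsilon|I|}\le\Theta+\sigma\xi(x,y,z)\le\kappa .$$

**Construction.** We build, from the top down, a nonempty set $S_I$ of at most $m$ candidate legs of each interval $I$, such that

$(*)$ for every admissible $M$, the legs of ranks $1,\dots,|S_I|$ are exactly those in $S_I$.

For $[0,L]$, take its only leg. Suppose $S_I$ is given, with $|I|\ge2$, and let $i=|S_I|$. Consider the $m+1$ thresholds
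$$\theta_j=iC+5j+\tfrac52,\qquad j=0,\dots,m.$$
They lie strictly between $iC$ and $(i+1)C$, and they are at most $\Theta-\frac52$.

A split of a leg in $S_I$ with $\Delta_c\le\Theta$ is a candidate, so there are at most $m$ such splits. The thresholds are $5$ apart, so each of these slacks is within distance $2$ of at most one threshold. A slack above $\Theta$ is within distance $2$ of none. Hence some threshold $\theta$ satisfies
$$|\Delta_c(x,y,z)-\theta|>2\quad\text{for every split with }(x,z)\in S_I. \tag{7}$$
Let $B_I$ be the set of splits of legs in $S_I$ with $\Delta_c<\theta$. It consists of at most $m$ candidates. Every leg in $S_I$ has a split in $B_I$, namely one of slack zero.

Now let $M$ be admissible. By $(*)$ there are two cases.

- A split of a leg outside $S_I$ has key at least $(i+1)C>\theta$.
- A split of a leg in $S_I$ has $C\cdot\mathrm{rank}\le iC<\theta$. Its key is thus below $\theta$ exactly when $\Delta_M<\theta$. By (3) and (7), this holds exactly when $\Delta_c<\theta$.

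So the splits with key below $\theta$ are exactly those in $B_I$, for every admissible $M$.

For each half $J$ of $I$, let $S_J$ consist of the corresponding halves of the splits in $B_I$. These are exactly the legs of $J$ with key below $\theta$, so $(*)$ holds for $J$. They are candidates, and $1\le|S_J|\le m$. This completes the construction.

Set $H=\bigcup_lS_{[l,l+1]}$. Property (a) is $(*)$ for unit intervals.

**No dead ends.** Every leg in $S_I$ has a split in $B_I$, and every split in $B_I$ comes from a leg in $S_I$. Therefore the set of starting states of $S_I$ is unchanged when $I$ is replaced by its first half. Likewise, the set of ending states is unchanged when $I$ is replaced by its second half.

Each layer $0<l<L$ is the midpoint of one dyadic interval $I$. Let $Y$ be the set of middle states of the splits in $B_I$. Start from the first half of $I$ and repeatedly take second halves. This shows that the ending states of $S_{[l-1,l]}$ form $Y$. Symmetrically, the starting states of $S_{[l,l+1]}$ form $Y$. Since $S_{[0,1]}$ is nonempty, (b) follows. □

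### Proof for Theorem 5.3

Suppose that the seed is regular. By Proposition 5.1(b), every edge of $H$ passes the restriction in Step 3 under every admissible prediction. By Proposition 5.2(a), RWR takes an edge of $H$ whenever one leaves the current state. By Proposition 5.2(b) and induction on $l$, the whole route lies in $H$. Its excess is then at most $W$ by (1), whatever the predictions are.

For an arbitrary seed, Step 3 ensures that each edge taken has $A_c\le(2\kappa+4)\epsilon L$. The excess is then at most $(2\kappa+4)\epsilon L^2$.

Combining the two cases with Proposition 5.1, the expected supremum is at most
$$E[W]+\frac2L(2\kappa+4)\epsilon L^2\le(2K\kappa+4\kappa+8)\epsilon L .$$
Finally, $\Theta=O(K^2)$, $\sigma=O(K^3)$ and $\kappa=O(K^3\log(nL))$. □

### Proof for Theorem 5.4

The modified scores still satisfy $|f_M-f_c|\le1$, so (3) holds. Replace the second condition in (4) by
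$$d_c(x,y)+d_c(y,z)\le e^{\kappa\eta}d_c(x,z).$$
For a regular seed, comparison with $y^*$ again derives this from the first condition. The proofs of Propositions 5.1(a) and 5.2 are otherwise unchanged. Thus, with probability at least $1-2/L$, the excess is at most $W$ for all predictions.

For a leg of $I$, now define
$$\phi(x,z)=e^{\kappa\eta\log_2|I|}\,d_c(x,z)+V_c(z)-V_c(x).$$
This is nonnegative, equals $A_c$ on edges, and satisfies (6) on candidate splits. The proof of Proposition 5.1(c) gives $E[W]\le2(e^{K\kappa\eta}-1)V_c(x^0)$. Markov's inequality completes the proof. □

### Proof for Theorem 5.5

Fix consecutive checkpoints $a<b$. The state $x^a$ depends only on seed variables in layers up to $a$. We condition on it, which leaves the variables in layer $b$ independent exponentials.

For $a\le l\le b$ and $y\in\mathcal X^b$, define
$$g_l(y)=\sum_{j=a}^{l-1}c(x^j,x^{j+1})+d_c(x^l,y)+V_c(y)-\tau\xi_y,$$
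with $g_l(y)=\infty$ if $y$ is unreachable from $x^l$. By the triangle inequality, $g_l(y)$ is nondecreasing in $l$. Up to a term that does not depend on $y$, the quantity minimized by the rule is within $\epsilon L$ of $g_l(y)$.

Let $y$ be the target at layer $l$. The step begins an $M^l$-shortest path to $y$, which has at most $r$ edges. It also begins a continuation of at most $L$ edges that minimizes the predicted cost less the checkpoint bonus. These two facts give, respectively,
$$g_{l+1}(y)\le g_l(y)+2\epsilon r,\qquad \min g_{l+1}\le\min g_l+2\epsilon L. \tag{8}$$

Let $y^*$ minimize $g_a$. Call the block *clear* if $g_a(y)>g_a(y^*)+4\epsilon L$ for all other $y$. By Lemma A.1, the block fails to be clear with probability at most $4\epsilon L/\tau$.

In a clear block the target is always $y^*$. Indeed, as long as this has been so, (8) shows that $g_l(y^*)$ has grown by at most $2\epsilon r^2\le2\epsilon L$. Its lead therefore still exceeds $2\epsilon L$, and it is chosen again. Hence $\min g_b-\min g_a\le2\epsilon L$ in a clear block. In any block, (8) gives $\min g_b-\min g_a\le2\epsilon Lr$.

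We have $\min g_a\le V_c(x^a)$ and $\min g_b=g_b(x^b)$. Consequently
$$\sum_{j=a}^{b-1}A_c(x^j,x^{j+1})\le\min g_b-\min g_a+\tau\max_{y\in\mathcal X^b}\xi_y .$$
Since $E[\max_y\xi_y]\le\ln(en)$, the expectation of this sum is at most
$$2\epsilon L+\frac{8\epsilon^2L^2r}{\tau}+\tau\ln(en)=2\epsilon L\Big(1+\sqrt{8r\ln(en)}\Big).$$
Summing over the $\lceil L/r\rceil=O(\sqrt L)$ blocks and applying (1) proves the theorem. □
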